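\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label={\rm(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fed}{\texttt{FedMC-ADMM}}

\title{A Sharp Threshold for Data Reconstruction\\ in Federated Matrix Completion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated matrix completion methods are regarded as private because clients share an item factor and keep their user factors. This argument is known to fail for a client with one user. We show that it also fails for clients with arbitrarily many users, and we determine when. Consider the \Fed{} algorithm of Hytla, Nghia, Phan, and Rice, with rank $r$, $m$ users per client, and real-valued ratings observed with probability $q$. Under the usual sampling condition, there is a sharp threshold at $qm/r$ activations of a client, the point at which its messages contain as many numbers as its data. Above the threshold, a server that follows the protocol exactly can identify all ratings of the client, without knowing the observation pattern, the initial user factors, or the number of users. Below it, no single rating is determined. For discrete ratings and fewer users than items, the initial dual variable alone identifies the data under explicit nondegeneracy conditions. These results are information-theoretic. We also give a polynomial-time attack for a server that chooses its broadcasts. It works through secure aggregation, tolerates inverse-polynomial errors, and recovers every user whose set of rated items is unique.
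\end{abstract}

\section{Introduction}

Recommendation systems predict preferences by completing a sparsely observed rating matrix \cite{koren}. The observed ratings are sensitive, and a handful of them can identify a person \cite{ns}. Federated matrix completion (MC) aims to fit the model without collecting them. Each of $p$ clients holds a matrix $M_i\in\R^{m_i\times n}$, observed on a set $\Omega_i$ called its mask, and a server coordinates the solution of
\begin{equation}\label{model}
\min_{U_i\in\R^{m_i\times r},\,V\in\R^{r\times n}}\quad \frac1p\sum_{i=1}^p\Big[\frac12\|\mathcal P_{\Omega_i}(M_i-U_iV)\|^2+\frac\lambda2\|U_i\|^2\Big]+\frac\gamma2\|V\|^2 .
\end{equation}
Here $\mathcal P_{\Omega_i}$ sets the entries outside $\Omega_i$ to zero.

Hytla, Nghia, Phan, and Rice \cite{hytla} proposed \Fed{}, a linearized Alternating Direction Method of Multipliers (ADMM) for \eqref{model} and its nonsmooth variants. Client $i$ transmits only a local copy $W_i$ of $V$ and a dual variable $Y_i$. In \cite[Section 4.1]{hytla}, it is argued that such a pair does not allow the server to approximate $M_i$ while $U_i$ stays secret. Gradient sharing is excluded from their comparisons because it lacks this protection. Other work on federated MC likewise understands privacy as the inability of the server to reconstruct the matrix \cite{abbasi}.

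Privacy is a main reason to federate, so it matters whether this argument is correct. For a client with many users it is plausible. Every column of a message mixes the contributions of all users who rated one item, and the server knows neither these users nor their random initial factors. If $M_i$ is fully observed, an orthogonal symmetry does hide its rows. We show that missing entries remove this protection.

Our main result, Theorem~\ref{t:main}, concerns a server that follows the protocol. Suppose that each client has $m$ users and that entries are observed with probability $q$. Then the ratings of a client become identifiable after
\[
K^*:=\frac{qm}{r}
\]
of its activations, up to a factor $1\pm\delta$. Each activation delivers $rn$ new numbers, and $K^*rn=qmn$ is the expected number of ratings. Hence the algorithm hides the data only as long as it has sent fewer numbers than the data contain. The theorem holds for every penalty parameter, every number of inner iterations, and every schedule with at least three clients per round.

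Counting equations does not prove this. The server does not choose its measurements: they come from an iteration that is driven by the unknown data. The mask is also unknown, and a Jacobian of full rank leaves finitely many false solutions. We first prove uniqueness for almost every sequence of broadcasts. We then show that the data of the \emph{other} clients give the broadcasts of an honest run a joint density, so that the exceptional sequences almost surely do not occur.

Two further results treat discrete ratings and efficient reconstruction. Theorem~\ref{t:first} shows that a nondegenerate discrete matrix with fewer users than items is determined by $Y_i^0$, before any training. Theorem~\ref{t:active} shows that a server that chooses its broadcasts can reconstruct the data in polynomial time from rounded sums over all clients. If $2\le s\le r$ known items single out a user, then $s+3$ rounds reveal all ratings of that user.

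\section{Related Work}

The closest earlier result is due to Chai et al.\ \cite{chai}, who recover the ratings of a single-user client from two consecutive gradients. Gao et al.\ \cite{gao} consider parties with several users. When only the item factor is shared, their attack assumes that an item gradient comes from one user whose factor no longer changes. In Theorem~\ref{t:main}, each item gradient mixes about $qm$ users. Methods with differential privacy guarantees, such as \cite{chien}, add noise and are not affected by our results.

For neural networks, analytical reconstruction from a batch gradient has been obtained by tensor decomposition \cite{wll}, from the sparsity of ReLU gradients \cite{spear}, and through the hidden subset sum problem \cite{hssp}. These methods invert one gradient of a sufficiently wide model. Exact text recovery from aggregated updates has recently been demonstrated as well \cite{steal}. In the opposite direction, Zhang et al.\ \cite{zhang} use a dimension count to show that a large batch is not locally identifiable from one update. Our lower bound is of this type, but it applies to every individual rating.

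A server that alters the model can defeat large batches and secure aggregation in neural network training \cite{fowl,boenisch,pasquini,diana}. Theorem~\ref{t:active} follows the same principle of isolating a record. It works with the fixed bilinear model and acts on the hidden factors that clients retain between rounds. Its final search is close to the reconstruction of coverage functions in \cite{cover}.

We also borrow an idea from system identification and algebraic compressed sensing: once finitely many candidates remain, further generic measurements eliminate the false ones \cite{sontag,acs}. Those works use independent experiments or generic linear maps. Here there is one trajectory, and nearly all $rn$ coordinates of each message must be shown to be informative.

In summary, we know of no earlier reconstruction theorem for federated MC that separates the many users of a client, and of no earlier sharp threshold in the number of rounds for this problem.

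\section{Notations and Preliminaries}

We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a matrix $X$, put
\[
\ell(X):=\|XX^T\|=\|X^TX\|.
\]
The derivative of a map $F$ is $\dd F$. Null sets and densities refer to Lebesgue measure. We use standard facts on semialgebraic sets from \cite{bcr}: closure under projection, the dimension formula for fibers, and the existence of semialgebraic selections, which are $C^1$ on a dense open set.

The step sizes of \Fed{} involve $\ell$, which need not be analytic at zero. The following variant of arc-analyticity \cite{kurdyka} is enough for our purposes.

\begin{definition}[Regular map]
A map $F:\R^d\to\R^{d'}$ is \emph{regular} if it is semialgebraic and $C^1$, and both $F$ and $\dd F$ are real analytic along every real analytic curve in $\R^d$.
\end{definition}

\begin{lemma}\label{l:regular}
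The following statements hold.
\begin{enumerate}
\item Polynomials, $\ell$, and $1/(\ell+c)$ with $c>0$ are regular. So are sums, products, and compositions of regular maps.
\item A regular map that is not identically zero is nonzero almost everywhere. Its derivative attains its maximal rank almost everywhere.
\item If $F$ is regular and $\dd F$ is surjective at one point, then preimages of null sets are null.
\item Let $F:\R^d\to\R^{d'}$ be regular with $\dd F$ injective at one point. If $F':\R^{d''}\to\R^{d'}$ is semialgebraic and $d''\le d$, then $(F')^{-1}(F(z))$ is finite for almost every $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\nabla\ell(X)=2XX^TX/\ell(X)$ for $X\ne0$ and $\nabla\ell(0)=0$, so $\ell$ is $C^1$. An analytic curve that is not identically zero has the local form $s^kX(s)$ with $X(0)\neq0$. Along it, $\ell$ and $\nabla\ell$ equal $s^{2k}\ell(X(s))$ and $s^k\nabla\ell(X(s))$, which are analytic. The rest follows from the chain rule.

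(b) Suppose that a component of $F$, or a minor of $\dd F$, is nonzero at a point. Its zeros on each line through that point are isolated. Integrate in polar coordinates.

(c) By (b), $F$ is a submersion outside a closed null set.

(d) The points with an infinite $F'$-fiber form a semialgebraic set of dimension less than $d$. By (b), $F$ is an immersion on an open set of full measure, on which it has finite fibers. The preimage in that open set therefore has dimension less than $d$.
\end{proof}

We next recall three combinatorial facts.

\begin{lemma}\label{l:facts}
The following statements hold.
\begin{enumerate}
\item Consider independent real random variables that take no single value with probability greater than $\theta$. A nonzero polynomial of total degree $d$ vanishes at them with probability at most $d\theta$.
\item The intersection of the base polytopes of two matroids on the same set is the convex hull of the incidence vectors of their common bases.
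\item Let $g$ be a vector-valued function on the subsets of $[n]$, supported on at most $2^h$ subsets. If $\sum_{\cS\cap\cT=\emptyset}g(\cS)=0$ for every $\cT$ with $|\cT|\le h$, then $g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the argument of \cite{schwartz}. If the degree in the last variable is $k$, apply induction to the leading coefficient, whose degree is at most $d-k$. (b) This is a theorem of Edmonds; see \cite[Section 41.4]{schrijver}. (c) If the support is nonempty, repeatedly split it according to membership of an item and keep the smaller nonempty part. This gives a product of at most $h$ factors $\one_{j\in\cS}$ or $\one_{j\notin\cS}$ that selects exactly one set of the support. The product is a linear combination of the functions $\one_{\cS\cap\cT=\emptyset}$ with $|\cT|\le h$, a contradiction.
\end{proof}

\section{Algorithm Description and Reconstruction Analysis}

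\subsection{Algorithm Description}

We use \Fed{} with the closed-form updates and step sizes of \cite[Section 5.2]{hytla}. The parameters $\beta>0$, $\lambda>0$, $\gamma\ge0$ and the number $N\ge1$ of inner iterations are arbitrary and public. Put $b=p\beta$ and $G_i=-pY_i$.

Consider one client with $m$ users and omit its index. Unobserved entries of $M$ are zero. Let $x_t\in\R^n$ and $u_t\in\R^r$ be the $t$-th rows of $M$ and $U$, written as columns. Let $\cS_t=\{j:(t,j)\in\Omega\}$ be the item set of user $t$, and let $D_t$ be its diagonal indicator matrix. The gradient of $f(U,W)=\frac12\|\mathcal P_\Omega(M-UW)\|^2$ in the second variable is
\[
\nabla_Vf(U,W)=\cA_UW-U^TM,\qquad \cA_UW:=U^T\mathcal P_\Omega(UW).
\]
The operator $\cA_U$ multiplies column $j$ by $\sum_{t:j\in\cS_t}u_tu_t^T$. Hence $0\preceq\cA_U\preceq\ell(U)I$.

Superscripts on client variables count the activations of that client. Let $B^0=V^0$, and let $B^\nu$ be the broadcast received at the $\nu$-th activation. The client starts from a private $U^0$ and sets $W^0=B^0$ and $G^0=\nabla_Vf(U^0,B^0)$. At activation $\nu$, it obtains $U^\nu$ from $U^{\nu-1}$ by $N$ repetitions of
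\begin{equation}\label{U}
u_t\leftarrow\frac{(\ell(W)I-WD_tW^T)u_t+Wx_t}{\ell(W)+\lambda},\qquad W=W^{\nu-1}.
\end{equation}
With $L=\ell(U^\nu)$ and $Z^0=W^{\nu-1}$, it then computes
\begin{align}
Z^l&=\frac{LZ^{l-1}+bB^\nu+G^{\nu-1}-\nabla_Vf(U^\nu,Z^{l-1})}{L+b},\qquad l\in[N],\label{W}\\
W^\nu&=Z^N,\qquad G^\nu=G^{\nu-1}-b(W^\nu-B^\nu).\label{G}
\end{align}
As in \cite[Lemma 4.5]{hytla}, the case $l=N$ of \eqref{W} gives
\begin{equation}\label{dual}
G^\nu=\nabla_Vf(U^\nu,Z^{N-1})+L(W^\nu-Z^{N-1}).
\end{equation}
In round $k$, the server activates a set $S_k\subseteq[p]$ and sends it $V^k$. From the latest variables of all clients, it forms
\begin{equation}\label{V}
V^{k+1}=\frac1{p(b+\gamma)}\sum_{i=1}^p(bW_i-G_i).
\end{equation}
The server knows $G_i^0$. It needs this matrix in \eqref{V} if $i\notin S_0$, and obtains it from \eqref{G} otherwise. Given the broadcasts, $G^0,\dots,G^\nu$ determine $W^\nu$. We therefore call $G^0,G^1,\dots$ the \emph{messages} of the client. By Lemma~\ref{l:regular}(a), they are regular functions of $U^0$, the observed ratings, and the broadcasts.

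\begin{definition}[Explanation]
An \emph{explanation} of $G^0,\dots,G^K$ is a triple $(\Omega',M',U')$, with any number $m'$ of users and initial factor $U'$, that produces these messages from $B^0,\dots,B^K$. Its \emph{size} is its number of real parameters, $|\Omega'|+rm'$. It is \emph{correct} if $(\Omega',M')$ equals $(\Omega,M)$ up to the order of the rows and the sign of each row.
\end{definition}

\begin{remark}[What can never be learned]\label{r:gauge}
For $\cS\subseteq[n]$, define
\[
\Gamma_\cS:=\sum_{t:\,\cS_t=\cS}x_tx_t^T.
\]
Let $O$ be an orthogonal matrix that mixes only users with equal item sets. By \eqref{U}--\eqref{G}, the pairs $(U^0,M)$ and $(OU^0,OM)$ produce the same messages. They also have the same matrices $\Gamma_\cS$. If $M$ is fully observed, every orthogonal $O$ is allowed. If the item sets are distinct, only row signs remain, and these are known when ratings are positive.\hfill$\triangle$
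\end{remark}

\subsection{Reconstruction Analysis}

Fix $\delta\in(0,1/2]$ and a number $T\ge1$ of rounds. Put $\Lambda=mnpT$, and let $C_0$ be a sufficiently large absolute constant.

\begin{assumption}\label{a:model}
The following conditions hold.
\begin{enumerate}
\item Every client has $m$ users. The sets $S_0,\dots,S_{T-1}$ are fixed and satisfy $|S_k|\ge3$.
\item All entries are observed independently with probability $q\le1/2$, where
\[
q\min\{m,n\}\ge C_0\,\delta^{-2}\,r\log\Lambda.
\]
\item Given the masks, the observed ratings and the matrices $U_1^0,\dots,U_p^0,V^0$ have a joint density.
\end{enumerate}
\end{assumption}

A random schedule that is independent of the data and the initialization is covered by conditioning. Condition (b) asks for about $r$ observations per row and column, up to a logarithm, as is usual in MC. Condition (c) covers any low-rank matrix with Gaussian noise of any positive variance, together with the uniform initialization of \cite{hytla}.

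Split the items into blocks $I_1,\dots,I_r,J_1,\dots,J_r$, each of size at least $n/(4r)$. Give user $t$ of each client the \emph{color} $\alpha(t)\in[r]$ with $\alpha(t)\equiv t \pmod r$. Recall that $K^*=qm/r$, and set
\[
d_0=\lfloor\delta K^*/8\rfloor,\qquad d_1=\lfloor(1+\delta/4)K^*\rfloor,\qquad \theta=(1-q)^{n/(4r)-1}\le2\Lambda^{-C_0}.
\]

\begin{lemma}\label{l:mask}
With probability at least $1-1/(2\Lambda)$, every client has the following properties.
\begin{enumerate}
\item For each $a\in[r]$, the sets $\cS_t\cap J_a$, $t\in[m]$, are distinct proper subsets of $J_a$.
\item Each item is rated by at least $(1-\delta/4)K^*$ and at most $d_1$ users of each color.
\item One can choose items $j(t)\in\cS_t\cap I_{\alpha(t)}$, $t\in[m]$, so that no item is chosen more than $d_0$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
The intersection of $\cS_t$ with a block equals any given set with probability at most $\theta$. This handles (a) and the nonemptiness required in (c). Each count in (b) is binomial with mean within $1$ of $K^*$. By the Chernoff bound, it violates (b) with probability at most $2e^{-c\delta^2K^*}\le2\Lambda^{-cC_0}$ for an absolute $c>0$.

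For (c), choose $j(t)$ uniformly in $\cS_t\cap I_{\alpha(t)}$ whenever this set is nonempty. The load of an item is a sum of independent indicators. By symmetry, its mean is at most $(2m/r)(4r/n)=8K^*r/(qn)\le d_0/6$. It therefore exceeds $d_0$ with probability at most $2^{-d_0}$. A union bound completes the proof.
\end{proof}

By Lemma~\ref{l:regular}, ranks of derivatives need to be checked at only one point. We find suitable points through a rescaling. Multiply $(U^0,M)$ by $\sqrt\varepsilon$, and divide the resulting $U^\nu$ by $\sqrt\varepsilon$ and $G^\nu$ by $\varepsilon$. The rescaled variables still satisfy \eqref{U} and \eqref{dual}. In \eqref{W} and \eqref{V}, the terms $L$, $G$, and $\nabla_Vf$ acquire a factor $\varepsilon$. These four recursions make sense at $\varepsilon=0$, where they give
\begin{equation}\label{limit}
W^\nu=B^\nu,\qquad G^\nu=\nabla_Vf(U^\nu,\tilde B)+\ell(U^\nu)(B^\nu-\tilde B),
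\end{equation}
with $\tilde B=B^\nu$ if $N\ge2$ and $\tilde B=B^{\nu-1}$ if $N=1$. We call this the \emph{limit system}. The derivatives of the rescaled messages with respect to the ratings and initial user factors are continuous in $\varepsilon\ge0$. Thus, if such a derivative has full rank at a point of the limit system, it has full rank at some point for the actual algorithm, with the given $\beta$.

Define $Q\in\R^{r\times n}$ by $Q_{aj}=2^j$ for $j\in J_a$ and $Q_{aj}=0$ otherwise. The matrix $QD_tQ^T$ is diagonal. For $\sigma\ne0$, the $N$ steps \eqref{U} with $W=\sigma Q$ therefore act as
\begin{equation}\label{modes}
u_t\mapsto y_t+\rho(\sigma)\operatorname{diag}(\mu_{t1},\dots,\mu_{tr})(u_t-y_t),\qquad y_t=\sigma(\lambda I+\sigma^2QD_tQ^T)^{-1}Qx_t,
\end{equation}
where
\[
\rho(\sigma)=\Big(\frac{\sigma^2\ell(Q)}{\sigma^2\ell(Q)+\lambda}\Big)^N\in(0,1),\qquad
\mu_{ta}=\Big(1-\frac1{\ell(Q)}\sum_{j\in\cS_t\cap J_a}4^j\Big)^N\in[0,1].
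\]
The number $\mu_{ta}$ is an injective function of $\cS_t\cap J_a$, and it is positive if this set is not $J_a$. Users with different item sets thus relax at different rates. The next lemma uses these rates to separate them.

\begin{lemma}\label{l:inject}
Suppose that a client has the properties in Lemma~\ref{l:mask}, and put $K_0=d_1+3d_0+1$. There are broadcasts $B^0,\dots,B^{K_0}$ with $B^1=B^0$ for which the map $(U^0,M)\mapsto(G^0,\dots,G^{K_0})$, defined on $\R^{m\times r}\times\R^\Omega$, has an injective derivative at some point.
\end{lemma}

\begin{proof}
We work in the limit system. Let $X_{aj}=1$ for $j\in I_a$ and $X_{aj}=0$ otherwise. Take
\[
B^\nu=-Q\quad(d_0\le\nu<2d_0),\qquad B^{2d_0}=X,\qquad B^\nu=Q\quad\text{otherwise}.
\]
Since $d_0\ge2$, we have $B^1=B^0$. Consider the point $U^0=0$, $x_t=e_{j(t)}$, with the mask $\Omega$ unchanged. Let $(\dot U^0,\dot M)$ lie in the kernel of the derivative. Dots denote derivatives in this direction, and $\rho=\rho(1)=\rho(-1)$.

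Since $Qx_t=0$, we have $U^\nu=0$ for $\nu\le2d_0$. For these $\nu$, it follows that $\dot G^\nu=-(\dot U^\nu)^TM$, so
\begin{equation}\label{early}
\sum_{t:\,j(t)=j}\dot u^\nu_{ta}=0\qquad\text{for all }a,j.
\end{equation}
Put $\dot y_t=(\lambda I+QD_tQ^T)^{-1}Q\dot x_t$. By \eqref{modes},
\[
\dot u_{ta}^\nu=\dot y_{ta}+(\rho\mu_{ta})^\nu(\dot u^0_{ta}-\dot y_{ta}),\qquad 0\le\nu\le d_0.
\]
For fixed $(a,j)$, equation \eqref{early} is a Vandermonde system with $d_0+1$ equations and at most $d_0+1$ distinct nodes, namely $1$ and the numbers $\rho\mu_{ta}$. Hence $\dot u_t^0=\dot y_t$, and so $\dot u_t^{d_0}=\dot y_t$. The same argument for $d_0\le\nu\le2d_0$ gives $\dot u_t^{d_0}=-\dot y_t$. We conclude that
\[
\dot U^0=0,\qquad \dot U^{2d_0}=0,\qquad Q\dot x_t=0\quad\text{for all }t.
\]

The next update uses $X$. It produces $u_t=H_tXx_t=c_te_{\alpha(t)}$ and $\dot u_t=H_tX\dot x_t$, where $H_t$ is diagonal with positive diagonal entries and $c_t>0$. After $s$ further activations, coordinate $a$ of both vectors has been multiplied by $(\rho\mu_{ta})^s$. For $1\le s\le d_1+d_0$, the corresponding message is $\nabla_Vf(U,Q)$.

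Let $j\in I_1\cup\dots\cup I_r$, so that $Qe_j=0$. Entry $(a,j)$ of the derivative of this message gives
\[
\sum_{t:\,j\in\cS_t}(\rho\mu_{ta})^s\big[\one_{\alpha(t)=a}\,c_t\dot M_{tj}+\one_{j(t)=j}\,(H_tX\dot x_t)_a\big]=0,\qquad 1\le s\le d_1+d_0.
\]
At most $d_1+d_0$ brackets can be nonzero, and the nodes are distinct and positive. Thus every bracket vanishes. Taking $a=\alpha(t)$, we first get $\dot M_{tj}=0$ for $j\ne j(t)$. This implies $H_tX\dot x_t=c_t\dot M_{t,j(t)}e_{\alpha(t)}$. The bracket for $j=j(t)$ then equals $2c_t\dot M_{t,j(t)}$, so $\dot M_{t,j(t)}=0$ as well.

It follows that $\dot U^\nu=0$ for all $\nu$. For each remaining item $j$, entry $(a,j)$ now gives
\[
\sum_{t:\,j\in\cS_t,\ \alpha(t)=a}(\rho\mu_{ta})^sc_t\dot M_{tj}=0,\qquad 1\le s\le d_1.
\]
Hence $\dot M=0$, which completes the proof.
\end{proof}

The following lemma will eliminate the finitely many false explanations. It concerns the actual algorithm and arbitrary data.

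\begin{lemma}\label{l:test}
Consider two clients with $m$ and $m'$ users that have the same current pair $(W,G)$. Let $2^h\ge m+m'+1$. If their next $h+2$ messages agree for every choice of broadcasts, then $\Gamma_\cS=\Gamma'_\cS$ for all $\cS\neq[n]$.
\end{lemma}

\begin{proof}
Summing the increments in \eqref{W} gives
\[
W^\nu-W^{\nu-1}=\frac1{L+b}\sum_{l=0}^{N-1}\Big(\frac{LI-\cA_{U^\nu}}{L+b}\Big)^l\big[b(B^\nu-W^{\nu-1})+G^{\nu-1}-\nabla_Vf(U^\nu,W^{\nu-1})\big].
\]
The operator in front of the bracket is positive definite, and $U^\nu$ does not depend on $B^\nu$. Consequently, a suitable broadcast makes $W^\nu$ equal to any prescribed matrix. Moreover, the unique broadcast that gives $W^\nu=W^{\nu-1}$ determines $\nabla_Vf(U^\nu,W^{\nu-1})$. By \eqref{G}, the two clients always have the same $W^\nu$. They therefore have the same $\nabla_Vf(U^\nu,W^{\nu-1})$ along any prescribed sequence of at most $h+1$ further matrices $W$.

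Fix an item $j$ and a set $\cT$ with $1\le|\cT|\le h$. Prescribe first $W=e_1e_j^T$, and let $v_t$ be the first coordinate of $u_t$ after the resulting update. By \eqref{U}, $v_t=M_{tj}/(1+\lambda)$ whenever $j\in\cS_t$. Then prescribe $W=\sigma e_1e_{j'}^T$ for each $j'\in\cT$ in turn. As $\sigma\to\infty$, the final first coordinate of $u_t$ tends to $v_t\one_{\cS_t\cap\cT=\emptyset}$. Outside the column of the last item $j'$, the final gradient equals $-U^TM$. Thus the vector
\[
\sum_{t:\,\cS_t\cap\cT=\emptyset}v_tx_t,
\]
whose $j'$-th entry is zero, is the same for both clients.

For $\cS\ne[n]$, define $g(\cS)=\sum_{\cS_t=\cS}v_tx_t-\sum_{\cS_t'=\cS}v_t'x_t'$, and choose $g([n])$ so that the values of $g$ sum to zero. Lemma~\ref{l:facts}(c) gives $g=0$. For $j\in\cS\ne[n]$, we have $g(\cS)=(\Gamma_\cS-\Gamma'_\cS)e_j/(1+\lambda)$. Since $j$ was arbitrary, the proof is complete.
\end{proof}

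We now turn to honest runs, in which the broadcasts are given by \eqref{V}. For fixed masks, all messages are regular functions of the \emph{parameters of the run}: the observed ratings, the matrices $U_i^0$, and $V^0$. We index the messages $G_i^\nu$ of the $T$ rounds by the pairs $(i,\nu)$.

\begin{lemma}\label{l:onto}
Let $C$ be a matrix with $K$ rows and one column for each message, not depending on the masks. Suppose that $C$ has $K$ linearly independent columns, of which $\kappa_i\le(1-\delta/4)K^*-1$ belong to client $i$. Fix one user $t^*$ of one client. Outside an event of probability at most $rnKT\theta$, the properties in Lemma~\ref{l:mask} imply the following. At some value of the parameters, the map
\[
\Psi=\Big(\sum_{(i,\nu)}C_{s,(i,\nu)}G_i^\nu\Big)_{s\in[K]}
\]
has a surjective derivative with respect to the ratings of the users other than $t^*$ in the clients with $\kappa_i>0$.
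\end{lemma}

\begin{proof}
Call $(a,j)\in[r]\times[n]$ a \emph{cell}. For each cell and each client $i$, select the first $\kappa_i$ users other than $t^*$ who have color $a$ and rated $j$. Assign their ratings of item $j$ to this cell. These are $Krn$ distinct variables. Let $\mathcal J$ be the square Jacobian of $\Psi$ with respect to them.

We evaluate $\mathcal J$ in the limit system, at the point where all ratings are zero, $u_t^0=e_{\alpha(t)}$, and $V^0=\sigma Q$, and we let $\sigma\to0$. In the limit system, each broadcast is a positive multiple of $V^0$, with a factor that does not depend on the data or on $\sigma$. Write $\mu_t=\mu_{t,\alpha(t)}$. By \eqref{modes}, the users of client $i$ satisfy
\[
u_t^\nu=\pi_{i\nu}\,\mu_t^\nu e_{\alpha(t)},\qquad \pi_{i\nu}=c_{i\nu}\sigma^{2N\nu}(1+O(\sigma^2)),
\]
where $\mu_t^\nu$ is a power and $c_{i\nu}>0$ does not depend on the masks. Since $\lambda>0$, a variation $\dot M$ of the ratings gives $\dot U^\nu=O(\sigma)$ by \eqref{U}. Hence \eqref{limit} yields
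\[
\dot G_i^\nu=-\pi_{i\nu}\Big[\sum_t\mu_t^\nu e_{\alpha(t)}\dot x_t^T+O(\sigma^2)\Big].
\]
This can be written as
\begin{equation}\label{jac}
\mathcal J=-(C\otimes I_{rn})\,\Pi\,\big(\Xi+O(\sigma^2)\big).
\end{equation}
The rows of $\Xi$ are indexed by a message and a cell, and $\Pi$ is diagonal with entries $\pi_{i\nu}$. The entry of $\Xi$ for message $(i,\nu)$ and a rating of user $t$ is $\mu_t^\nu$ if both the client and the cell match, and zero otherwise. The error term may connect different cells, but it does not connect different clients.

Define the weight of a set of messages as the sum of their indices $\nu$. Call the set \emph{admissible} if it is a column basis of $C$ with exactly $\kappa_i$ messages of each client $i$. The admissible sets are the common bases of the column matroid of $C$ and a partition matroid, and one exists by hypothesis. Let $w\le KT$ be their least weight.

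Expand $\det\mathcal J$ by the Cauchy--Binet formula. A nonzero term chooses one column basis of $C$ for each cell, and uses $rn\kappa_i$ messages of client $i$ in total. The average of the $rn$ incidence vectors lies in both base polytopes. By Lemma~\ref{l:facts}(b), the total weight is at least $rnw$. The factor contributed by $\Pi$ is therefore $O(\sigma^{2Nrnw})$ in every term. It follows that the error in \eqref{jac} does not affect the limit of $\sigma^{-2Nrnw}\det\mathcal J$.

Without the error, $\mathcal J$ has one $K\times K$ block for each cell. The determinant of a block, divided by $\sigma^{2Nw}$, tends up to sign to
\[
P=\sum_{\mathcal H}\det(C_{\mathcal H})\prod_{(i,\nu)\in\mathcal H}c_{i\nu}\ \prod_{i}\det\big(\mu_t^\nu\big)_{\nu:(i,\nu)\in\mathcal H,\ t}.
\]
Here $\mathcal H$ ranges over the admissible sets of weight $w$, and $t$ ranges over the users of client $i$ selected for the cell. Regard $P$ as a polynomial in the variables $\mu_t$. Each monomial determines $\mathcal H$, so different summands cannot cancel. Thus $P$ is nonzero and has degree $w$.

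Condition on column $j$ of all masks. This fixes the users selected for the cell $(a,j)$. Their numbers $\mu_t$ remain independent, and each takes any given value with probability at most $(1-q)^{|J_a|-1}\le\theta$. By Lemma~\ref{l:facts}(a), $P$ vanishes with probability at most $KT\theta$. If it vanishes for none of the $rn$ cells, then $\det\mathcal J\ne0$ for small $\sigma>0$. The proof is complete.
\end{proof}

We can now prove the main result.

\begin{theorem}[Sharp Reconstruction Threshold]\label{t:main}
Suppose that Assumption~\ref{a:model} holds and that all parties follow \Fed{} for $T$ rounds. With probability at least $1-1/\Lambda$ over the masks, the following holds for every client, where $K$ is its number of activations.
\begin{enumerate}
\item If $K\ge(1+\delta)\,qm/r$, then almost surely every explanation of its messages of size at most $|\Omega|+rm$ is correct. In particular, the server obtains the mask and all ratings by choosing an explanation of least size.
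\item If $K\le(1-\delta)\,qm/r$, then the vector of observed ratings of any one of its users has a conditional density, given the masks and everything that the server sees. In particular, any estimator of any given rating is exact with probability zero.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{l:mask} once and Lemma~\ref{l:onto} at most $p(m+1)$ times, with at most $2m$ rows each time. For large $C_0$, the total failure probability is at most $1/\Lambda$. Fix masks outside these events, and fix a client $i^*$.

We start with (a). Let $z=(U^0,M)$ be the parameters of this client, and put
\[
h=\lceil\log_2(mn+2m+1)\rceil,\qquad K_1=K_0+h+2.
\]
Then $K_1\le(1+5\delta/8)K^*+h+3\le(1+\delta)K^*\le K$. Let $\tau_1<\dots<\tau_{K_1}$ be the first rounds in which the client is active. Let $\mathcal B$ be the space of sequences $\mathbf B=(B^0,\dots,B^{K_1})$, subject to $B^1=B^0$ if $\tau_1=0$.

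\smallskip
\noindent{\bf Step 1:} \emph{The conclusion holds for almost every $(z,\mathbf B)$ with $\mathbf B\in\mathcal B$.}
An explanation of size at most $|\Omega|+rm$ has $m'\le mn+m$ users, so only finitely many masks $\Omega'$ can occur. By Lemma~\ref{l:inject}, the map
\[
(z,B^0,\dots,B^{K_0})\mapsto(G^0,\dots,G^{K_0},B^0,\dots,B^{K_0})
\]
has an injective derivative at some point. The corresponding map for $\Omega'$ has a domain of no larger dimension. By Lemma~\ref{l:regular}(d), for almost every $(z,B^0,\dots,B^{K_0})$, the messages $G^0,\dots,G^{K_0}$ have finitely many explanations of the allowed size. We may also assume that all $x_t$ are nonzero.

Suppose that one of these explanations reproduces the next $h+2$ messages for all further broadcasts. By Lemma~\ref{l:test}, $\Gamma'_\cS=\Gamma_\cS$ for all $\cS\ne[n]$. The true item sets are distinct and differ from $[n]$, so $\Gamma'_{\cS_t}=x_tx_t^T\neq0$. The explanation therefore has a user with item set $\cS_t$ for each $t$. The bound on its size leaves room for no other user. Hence its rows are the vectors $\pm x_t$, and it is correct.

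For each incorrect explanation, the discrepancy in the next $h+2$ messages is thus a nonzero regular function of the further broadcasts. By Lemma~\ref{l:regular}(b), almost every choice of these broadcasts rejects all of the finitely many incorrect explanations. The exceptional set of pairs $(z,\mathbf B)$ is semialgebraic, so it is null by Fubini's theorem.

\smallskip
\noindent{\bf Step 2:} \emph{In the honest run, $(z,\mathbf B)$ has a density.}
By \eqref{G}, a client whose $\nu$-th activation is in round $k$ has
\[
bW_i^\nu-G_i^\nu=bV^k+G_i^{\nu-1}-2G_i^\nu.
\]
Induction in \eqref{V} shows that $V^k$ is a linear combination of $V^0$ and the messages available before round $k$. The coefficients are scalars that depend only on the schedule, $p$, $b$, and $\gamma$. A message produced in round $k-1$ has the nonzero coefficient $-2/(p(b+\gamma))$.

Let $C$ have one row for each $\tau_s\ge1$, containing the coefficients of the messages in $V^{\tau_s}$. For each such $s$ in turn, choose a client in $S_{\tau_s-1}\setminus\{i^*\}$ that has been chosen least often so far, and take its message from round $\tau_s-1$. These columns of $C$ form a nonsingular triangular matrix.

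There are always at least two clients to choose from. If one is chosen for the $\kappa$-th time, another has therefore been chosen at least $\kappa-1$ times. Hence
\[
\kappa_i\le\frac{K_1+1}2\le\frac34K^*+\frac12\le(1-\delta/4)K^*-1,\qquad \kappa_{i^*}=0.
\]
By Lemma~\ref{l:onto}, the broadcasts $V^{\tau_s}$ with $\tau_s\ge1$ have, at some point, a jointly surjective derivative with respect to the ratings of the other clients. So the map from all parameters of the run to $(z,\mathbf B)$ has a surjective derivative at that point. Lemma~\ref{l:regular}(c) and Assumption~\ref{a:model}(c) show that $(z,\mathbf B)$ has a density. Together with Step 1, this proves (a).

\smallskip
It remains to prove (b). Fix a user $t^*$ of the client, and let $C$ select the messages $G^0_{i^*},\dots,G^K_{i^*}$. Since $K+1\le(1-\delta/4)K^*-1$, Lemma~\ref{l:onto} applies. Let $x$ be the vector of observed ratings of $t^*$, and let $\zeta$ collect all parameters except the ratings of client $i^*$. The map from all parameters to
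\[
(x,\ \zeta,\ G^0_{i^*},\dots,G^K_{i^*})
\]
has a surjective derivative at some point. By Lemma~\ref{l:regular}(c), this tuple has a joint density. Everything that the server sees is a function of $(\zeta,G^0_{i^*},\dots,G^K_{i^*})$, because these variables suffice to simulate the server and the other clients. Hence $x$ has a conditional density given the view of the server. The proof is complete.
\end{proof}

Ratings often come from a finite scale, which Assumption~\ref{a:model}(c) excludes. In that case reconstruction can occur much earlier. Fix a countable set $\mathcal Q\subset\R\setminus\{0\}$, and call a data set \emph{discrete} if its observed ratings lie in $\mathcal Q$. The next theorem uses only $G^0$. It therefore applies to all regularizers considered in \cite{hytla}, and to any other method that reveals $\nabla_Vf$ at a random initial point.

\begin{theorem}[Reconstruction from the Initial Dual Variable]\label{t:first}
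Let $M\in\R^{m\times n}$ be discrete. Suppose that its item sets are distinct and that $M$ has rank $m$ after the deletion of any one column. Then, for almost every $(U^0,V^0)$, every discrete explanation of $G^0$ with at most $m$ users is correct.
\end{theorem}

\begin{proof}
There are countably many discrete candidates $(\Omega',M')$ with $m'\le m$, so we may fix one. Put $F(U,V)=\cA_UV-U^TM$, and define $F'$ in the same way from $(\Omega',M')$. Suppose that the equation
\begin{equation}\label{same}
F(U,V)=F'(U',V)
\end{equation}
has a solution $U'$ for a set of pairs $(U,V)$ of positive measure. We must show that the candidate is correct.

This set is semialgebraic. It therefore contains an open set on which a solution $U'=U'(U,V)$ can be chosen to be $C^1$. At $V=0$, the map $\dd_UF$ followed by the deletion of any one column is injective, by the rank hypothesis. Since $F$ is polynomial, we can shrink the open set so that this injectivity holds throughout it.

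Differentiating \eqref{same} in $U$ shows that the range of $\dd_UF$, which has dimension $mr$, lies in the range of $\dd_{U'}F'$. Hence $m'=m$ and the two ranges coincide. Let $E_j$ and $E_j'$ be the $m\times m$ diagonal indicator matrices of the users who rated item $j$. Differentiating \eqref{same} in $V$, in the direction $ve_j^T$, shows that
\[
\big(U^TE_jU-U'^TE_j'U'\big)ve_j^T
\]
lies in the range of $\dd_UF$. This matrix vanishes outside column $j$, so it is zero by the injectivity above. Together with \eqref{same}, this gives
\[
U^TE_jU=U'^TE_j'U'\quad\text{for all }j,\qquad U^TM=U'^TM'.
\]

As $U$ ranges over an open set, the second identity places the row space of $M$ inside that of $M'$. Thus $M=OM'$ for an invertible matrix $O$, and $U'=O^TU$. The first identity then yields $E_j=OE_j'O^T$. The diagonal matrices $E=\sum_jE_j$ and $E'=\sum_jE_j'$ are invertible and satisfy $E=OE'O^T$. Therefore
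\[
E_jE^{-1}O=OE_j'(E')^{-1}\qquad\text{for all }j.
\]
Comparing entries shows that $O_{ts}\neq0$ implies $\cS_t=\cS_s'$. Since the sets $\cS_t$ are distinct and $O$ is invertible, $O$ has exactly one nonzero entry in each row and column. Finally, $E=OE'O^T$ forces these entries to be $\pm1$. This completes the proof.
\end{proof}

\begin{remark}[The number of users]
The rank hypothesis requires $m<n$, and some such restriction is necessary. If $M$ has rank $n$, then $\dd_UF$ is surjective at $V=0$, hence almost everywhere. All nearby matrices with the same mask then explain $G^0$, so the conclusion fails for rational ratings. In the experiments of \cite{hytla}, the average client has about $60$, $699$, or $4802$ users, against $3449$, $10677$, or $17770$ items. We have not checked the rank and distinctness hypotheses on those data sets.\hfill$\triangle$
\end{remark}

\begin{remark}[Precision and running time]
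Theorems~\ref{t:main} and~\ref{t:first} concern exact messages, and they provide no efficient decoder. Part (a) of Theorem~\ref{t:main} is qualitatively stable. Restrict the candidates to size at most $|\Omega|+rm$ and to a fixed bounded set. By compactness, those that match the messages within $\epsilon$ approach correct explanations as $\epsilon\to0$. We do not bound the rate. Part (b) rules out exact recovery, and it is not a quantitative privacy guarantee.\hfill$\triangle$
\end{remark}

\section{Efficient Reconstruction under Secure Aggregation}

We now allow the server to choose $V^0$ and the broadcasts $B^1,B^2,\dots$. All clients are active in every round, receive the same broadcast, and follow \eqref{U}--\eqref{G}. The server sees only $\sum_iG_i^\nu$, with an arbitrary error of at most $\eta^2$ in each entry.

In this section, $m$, $M$, $\Omega$, and $\Gamma_\cS$ refer to the users of all clients together. The observed ratings are integers in $[1,x_{\max}]$, and the entries of the $U_i^0$ lie in $[0,1]$. No randomness is assumed. A quantity is \emph{polynomially bounded} if it is at most a fixed polynomial in $m,n,r,N,x_{\max},\lambda,1/b$, and the number $K$ of rounds. The server knows upper bounds on these numbers.

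\subsection{Controlling the private factors}

The server sets $V^0=0$. By \eqref{U}, every client then has $U^1=0$. An \emph{instruction} is a triple $(j,w,\xi)$ with $j\in[n]$, a unit vector $w\in\R^r$, and $\xi\in\{0,1\}$. To issue the instruction $(j_\nu,w_\nu,\xi_\nu)$, the server broadcasts
\[
B^\nu=\eta^{\xi_\nu-2}\,w_\nu e_{j_\nu}^T.
\]
Define ideal factors by $\bar u_t^1=0$ and
\begin{equation}\label{ideal}
\bar u_t^{\nu+1}=\big(I-\one_{j_\nu\in\cS_t}w_\nu w_\nu^T\big)\bar u_t^\nu+\xi_\nu M_{tj_\nu}w_\nu.
\end{equation}
For each user who rated $j$, an instruction overwrites the component along $w$ by the rating if $\xi=1$, and by zero if $\xi=0$. Other users are unaffected.

\begin{lemma}\label{l:control}
There is a polynomially bounded $P\ge1$ such that, for $0<\eta\le1/P$ and any $K$ instructions,
\[
\Big\|\frac1\eta\sum_iG_i^\nu e_j+\sum_tM_{tj}\bar u_t^\nu\Big\|\le P\eta\qquad\text{for }2\le\nu\le K,\quad j\notin\{j_{\nu-1},j_\nu\}.
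\]
\end{lemma}

\begin{proof}
Since $p\le m$, it suffices to treat one client. All implied constants below are polynomially bounded. Put $c_1=K\|M\|+1$ and $c_2=\|G^0\|+4c_1^2+c_1\|M\|$. We show by induction that
\begin{equation}\label{boot}
\|U^\nu\|\le c_1\eta,\qquad\|G^{\nu-1}\|\le c_2,\qquad\|W^{\nu-1}\|\le2\eta^{-2}.
\end{equation}
This holds for $\nu=1$. If it holds for $\nu$, then $L=\ell(U^\nu)\le c_1^2\eta^2$. By \eqref{W},
\[
(L+b)(Z^l-B^\nu)=(LI-\cA_{U^\nu})Z^{l-1}-LB^\nu+G^{\nu-1}+(U^\nu)^TM.
\]
The right side has norm at most $2c_2$ when $\|Z^{l-1}\|\le2\eta^{-2}$. For $\eta^{-2}\ge2c_2/b$, induction on $l$ gives
\begin{equation}\label{close}
\|Z^l-B^\nu\|\le2c_2/b,\qquad\|Z^l\|\le2\eta^{-2},\qquad l\in[N].
\end{equation}
Next, \eqref{dual} reads
\begin{equation}\label{read}
G^\nu+(U^\nu)^TM=LZ^N-(LI-\cA_{U^\nu})Z^{N-1}.
\end{equation}
The right side has norm at most $4c_1^2$, so $\|G^\nu\|\le c_2$.

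By \eqref{close}, $W^\nu=\eta^{\xi_\nu-2}(w_\nu e_{j_\nu}^T+O(\eta))$. One step of \eqref{U} with this matrix has the form
\[
u_t\leftarrow\big(I-\one_{j_\nu\in\cS_t}w_\nu w_\nu^T\big)u_t+\eta\xi_\nu M_{tj_\nu}w_\nu+O(\eta\|u_t\|+\eta^2).
\]
Without the error term, this map is nonexpansive and idempotent. As long as $\|U\|\le c_1\eta$, the errors of at most $NK$ steps therefore add up to $O(\eta^2)$, which is at most $\eta$ for large $P$. Since $\|\bar U^{\nu+1}\|\le K\|M\|$, the bound $\|U\|\le c_1\eta$ persists through every step. This proves \eqref{boot}, together with $U^\nu=\eta\bar U^\nu+O(\eta^2)$.

Finally, let $j\notin\{j_{\nu-1},j_\nu\}$. By \eqref{close} at activations $\nu-1$ and $\nu$, column $j$ of both $Z^N$ and $Z^{N-1}$ has norm at most $2c_2/b$. Since $\cA_{U^\nu}$ acts on each column separately, column $j$ of \eqref{read} is $O(\eta^2)$. The claim follows.
\end{proof}

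\subsection{Recovering the ratings}

\begin{theorem}[Polynomial-Time Reconstruction]\label{t:active}
In the setting of this section, there is a polynomially bounded $P'$ for which the following statements hold.
\begin{enumerate}
\item Suppose that no user has rated all items. With $\eta=1/P'$, a deterministic polynomial-time server finds all nonzero matrices $\Gamma_\cS$ exactly, in $O((|\Omega|+n)n^2)$ rounds. In particular, it recovers all ratings of every user whose item set is unique.
\item Suppose that the server knows distinct items $j_1,\dots,j_s$, with $2\le s\le r$, such that exactly one user has rated all of them. With $\eta=2^{-s}/P'$, it recovers all ratings of this user in $s+3$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $P'=4(P+1)$. By Lemma~\ref{l:control}, whenever an instruction is issued twice in a row, the second round gives $\sum_tM_{tj}\bar u_t$ within $(P+1)\eta$ in each coordinate, for all items $j$ except that of the instruction. The repetition does not change the ideal factors.

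(a) Fix an item $j$ and a nonempty set $\cT$. Starting from $\bar U=0$, issue $(j,e_1,1)$, then $(j',e_1,0)$ for each $j'\in\cT$, and repeat the last instruction. At this point $\bar u_t=\one_{\cS_t\cap\cT=\emptyset}M_{tj}e_1$. Rounding gives the integer vector
\begin{equation}\label{query}
\sum_{t:\,\cS_t\cap\cT=\emptyset}M_{tj}x_t=\sum_{\cS\cap\cT=\emptyset}\Gamma_\cS e_j.
\end{equation}
The one entry that cannot be read has its index in $\cT$ and is zero. The instruction $(j,e_1,0)$ restores $\bar U=0$. Thus one query \eqref{query} costs at most $n+3$ rounds.

For fixed $j$, we find the nonzero vectors $\Gamma_\cS e_j$ one at a time. Call $\cT$ \emph{live} if \eqref{query} is nonzero after the terms already found are subtracted. All terms are nonnegative, so $\cT$ is live exactly when it is disjoint from a set $\cS$ that remains to be found. Start with $\cT=\emptyset$, pass once through the items, and add an item whenever the enlarged set is live.

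If $\cT$ stays empty, nothing remains to be found, since $[n]$ is not an item set. Otherwise $\cT$ is a maximal live set. The only remaining set disjoint from it is then $\cS=[n]\setminus\cT$, and the remainder of \eqref{query} equals $\Gamma_\cS e_j$. Over all $j$, there are at most $|\Omega|+n$ passes, each with $n$ queries. If $\cS_t$ is unique, then $\Gamma_{\cS_t}=x_tx_t^T$ determines the nonnegative vector $x_t$.

(b) Issue $(j_1,e_1,1)$, followed by
\[
\big(j_a,\ (e_{a-1}-e_a)/\sqrt2,\ 0\big),\qquad a=2,\dots,s.
\]
For $a\geq2$, coordinate $a$ of every ideal factor is zero before instruction $a$. By \eqref{ideal}, it then becomes half of coordinate $a-1$ for the users who rated $j_a$, and stays zero for the others. Hence coordinate $s$ ends at $2^{1-s}M_{tj_1}$ for the target user $t$, and at zero for all other users.

Repeating the last instruction and rounding reveals $M_{tj_1}M_{tj}$ for all $j\ne j_s$. Issuing $(j_1,e_1,0)$ twice leaves coordinate $s$ unchanged and reveals the product for $j=j_s$. The product for $j=j_1$ gives $M_{tj_1}>0$, and the other ratings follow by division. The proof is complete.
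\end{proof}

The observed sums are needed only to $O(\log P')$ bits in (a), and to $O(s+\log P')$ bits in (b). The number of rounds in (b) does not depend on how many users are aggregated. If entries are observed independently with probability $q$, then $s$ given items of a user single out that user with probability at least $1-mq^s$. Clients could notice the large broadcasts of this attack. No such check applies to Theorems~\ref{t:main} and~\ref{t:first}, in which the server does not deviate.

\section{Conclusion}

We have shown that keeping the user factors local does not prevent reconstruction in \Fed{}, even when each client holds many users. For real-valued ratings, an honest run determines the data of a client as soon as its messages are slightly longer than its data, and this threshold is sharp. For discrete ratings, the initial dual variable can already suffice. If the server chooses its broadcasts, reconstruction takes polynomial time and survives rounding and secure aggregation. In each case, users are separated by their patterns of missing entries.

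Two questions remain open. We do not know whether an honest server can decode in polynomial time near the threshold. We also do not know how much precision it needs there, which would indicate how much noise a client must add to prevent reconstruction.

\end{document}
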